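# Weighted Voting Is Minimax Optimal up to a Constant on Every Isotropic Gaussian Markov Network with Translation Constraints

Claude

*Autonomous unpublished manuscript*

## Abstract

A Markov network integrates measurements of different quality whose errors are correlated through the network. When some measurements are false, a vote is the natural safeguard. A plain majority fails on unbalanced networks, however, and it is not clear that any vote can compete with an unrestricted estimator. This paper proves that a weighted vote can. We consider any connected Gaussian Markov network with known isotropic variances and trusted translation constraints. An adversary who sees all $N$ measurements replaces at most $f$ of them, for a known $f<N/2$. At each node, a median with weights fixed in advance attains the minimax error up to an absolute constant, in every dimension and at every failure probability up to $1/100$. For $1\le f<N/3$, convex quadratic programs give explicit weights, whose error is within a constant of the minimax error for $3f$ false measurements. As an application we determine the optimal accuracy of tracking a random walk when $f$ frames are false.

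## 1 Introduction

Part-based tracking, motion estimation and filtering all infer one quantity from measurements taken at other places or times. A Gaussian Markov network describes how these measurements bear on one another. If all of them are sound, the best linear unbiased estimator (BLUE) integrates them optimally. If one is false, because of occlusion or clutter for example, the error of the BLUE can be arbitrarily large.

Hua and Wu [1] addressed this with a test for the inconsistency of neighboring measurements and a rule that discards any measurement contradicted by most of its neighbors. They pointed out that the rule fails on unbalanced networks, where three false hubs can outvote any number of sound sources. They left integration on such networks as future work.

Two questions lie behind this difficulty: (a) how accurately can any method integrate the measurements of a given network when $f$ of them are false? And (b) can a vote reach that accuracy? There is reason to doubt the second. A vote asks each source only on which side of a candidate value it lies. It ignores the precise constraints among the sources, which seem the best means of exposing a false one.

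We answer both questions up to absolute constants for networks with isotropic noise and translation constraints, when the false sources may be chosen after the data are seen. For (a), the best error is determined by a capacity and the size of a random cluster. For (b), a weighted vote always reaches it (Theorem 3.2). There is no assumption on the graph or the sizes of the variances, and no loss in the number of false sources. Theorem 4.1 gives efficiently computable weights at the cost of a factor three in that number.

Several lines of earlier work concern false measurements. Covariance union [2] and density fusion [3] accommodate disagreement without a minimax guarantee. For independent, identically distributed Gaussian samples, Tukey's median is rate optimal at small contamination [4], and Peng and Neykov [5] recently found the rate for all $f<N/2$. Their unconstrained isotropic problem is our star network with equal variances. Optimal voting weights for independent binary experts are classical [6]. Chaudhuri, Li and Courtade [7] proposed a weighted Tukey median for independent samples with unequal corruption probabilities. Their bounds on the squared error match up to the square root of the dimension.

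For dependent data, Liu et al. [8] described the corruption of coordinates through Hamming couplings, given many independent samples. Mishra et al. [9] obtained the optimal time-averaged filtering error when the set of attacked sensors is fixed. Chen et al. [10] treated Kalman filtering with corruptions at random times, and Hopkins and Li [11] treated discrete models on trees. To our knowledge, no earlier work shows that a vote is minimax optimal on an arbitrary network. Our proofs use three known tools: cluster reflection for Ising models and Gaussian free fields [12, 13], a Gaussian Hölder inequality [14] in its entropy form [15], and Gaussian concentration [16].

## 2 Formulation of integration with false sources

Take a finite connected graph with states $x_i\in\mathbb R^n$. The nodes in a set $V$ of size $N$, called sources, carry measurements $z_i$. Fix a target node $o$, whose state $\theta=x_o$ is an unknown parameter. Given $\theta$, the other states and the measurements have density proportional to

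$$\prod_{\{i,j\}}\exp\Big(-\frac{|x_i-x_j-\mu_{ij}|^2}{2\sigma_{ij}^2}\Big)\prod_{i\in V}\exp\Big(-\frac{|z_i-x_i|^2}{2\sigma_i^2}\Big).\tag{1}$$

The first product runs over the edges. The offsets $\mu_{ij}$ and the positive variances are known. This is the model of [1] with $A_{ij}=I$ and $\Sigma_i=\sigma_i^2I$.

After a known offset is subtracted, source $i$ reports $\theta+\Phi_i$. The $n$ coordinates of the noise array $\Phi$ are independent copies of a vector $\varphi\sim\mathcal N(0,G)$ in $\mathbb R^V$. The matrix $K=G^{-1}$ is a *grounded Laplacian*: it is positive definite, and

$$c_{ij}:=-K_{ij}\ge0\quad(i\ne j),\qquad c_{*i}:=(K\mathbf 1)_i\ge0 .\tag{2}$$

Indeed, the precision matrix of Eq. 1 has these properties, and they pass to Schur complements and principal submatrices. Our theorems use nothing else about $G$. Write

$$r_i=G_{ii},\qquad \operatorname{cap}(U)=\mathbf 1^TG_{UU}^{-1}\mathbf 1,\qquad\operatorname{cap}(\emptyset)=0 .$$

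If variances are read as resistances, $r_i$ is the effective resistance from the target to measurement $i$. The *capacity* $\operatorname{cap}(U)$ is the inverse variance of the BLUE based on $U$. For a vector $a$ we write $a(U)=\sum_{i\in U}a_i$.

We receive $y=(y_i)$, where $y_i=\theta+\Phi_i$ for all but at most $f$ sources. Both the false sources and their values may depend on $\theta$, on $\Phi$ and on further randomness. Throughout the paper,

$$0<\delta\le1/100,\qquad \ell=n+\log(1/\delta).$$

The *radius* of an estimator $\hat\theta$ is the infimum of all $\rho$ such that $\mathbb P(|\hat\theta-\theta|>\rho)\le\delta$ for every $\theta$ and every such corruption. The minimax radius $R(f)$ is the infimum of the radii of all estimators, including randomized ones.

For nonzero weights $a\in[0,1]^V$, the weighted median $\operatorname{med}_a(s)$ of scalars $s_i$ is the smallest $u$ with $a(\{i:s_i\le u\})\ge a(V)/2$. We extend it to vectors by the standard device of projections (see [17]). Fix a $1/2$-net $\mathcal D$ of the unit sphere with at most $5^n$ points, and set

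$$\hat\theta_a\in\arg\min_{x\in\mathbb R^n}\ \max_{w\in\mathcal D}\big|\langle w,x\rangle-\operatorname{med}_a\big((\langle w,y_i\rangle)_{i\in V}\big)\big| .\tag{3}$$

## 3 Optimality of weighted voting

The sources can fail to distinguish two positions of the target in two ways. A set $U$ of small capacity cannot separate them even if all its members are sound. Among the remaining sources, only some will have noise that gives the true position away. If there are at most $2f$ of these, the adversary can make half of them support each position. The next definition identifies them.

**Definition 3.1** Let $U\subseteq V$, $U^c=V\setminus U$ and $\Delta>0$. Add a vertex $*$, representing the target, with value $X_*=\Delta$. Draw $X\in\mathbb R^{U^c}$ with density proportional to

$$\exp\Big(-\tfrac12x^TK_{U^cU^c}x+\Delta\sum_{i\in U^c}c_{*i}x_i\Big).$$

Given $X$, open each pair $\{i,j\}\subseteq U^c\cup\{*\}$ independently with probability $1-\exp(-2c_{ij}(X_iX_j)^+)$. Let $\mathcal C(U,\Delta)$ be the set of sources joined to $*$ by open paths. The *confusion scale* $\Delta_f$ is the supremum of all $\Delta$ for which some $U$ satisfies

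$$\Delta^2\operatorname{cap}(U)\le\ell/8\qquad\text{and}\qquad\mathbb P\big(|\mathcal C(U,\Delta)|\le2f\big)\ge1/2 .\tag{4}$$

**Theorem 3.2** *For every network of the form in Eq. 1, every target node, every $n\ge1$, every $\delta\le1/100$ and every integer $0\le f<N/2$:*

*(a) $R(f)\ge\Delta_f$.*

*(b) There are weights $a$, depending only on $G$, $f$ and $\ell$, for which $\hat\theta_a$ has radius at most $C\Delta_f$, and hence at most $C\,R(f)$. Here $C$ is an absolute constant.*

App. B contains the proof. It gives $C=14000$, which we have not tried to reduce. Anisotropic measurements can be handled at a cost that depends on their condition numbers.

**Corollary 3.3** *Suppose instead that the measurements have known covariances with $\sigma_i^2I\preceq\Sigma_i\preceq\kappa\sigma_i^2I$. Then a weighted median, applied after suitable independent Gaussian noise is added to the data, has radius at most $C\sqrt\kappa$ times the minimax radius of this model.*

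App. C contains the proof. Some remarks help to place the theorem.

- The network need not be balanced. The example of [1], a ring of $N>6$ nodes with three false hubs, is covered with $f=3$.
- No source has to be identified as false, and the weights do not depend on the measured values. Each target node has its own weights.
- The range of $f$ is the largest possible. If $N\le2f$, every $\Delta$ satisfies Eq. 4 with $U=\emptyset$, and the proof of (a) gives $R(f)=\infty$.
- Voting is not optimal for general Gaussian noise. Let $n=1$ and $f=0$, and let two sources have errors $\xi$ and $2\xi+\varepsilon\xi'$, with $\xi,\xi'$ independent standard normals. Then $2y_1-y_2$ has error of order $\varepsilon$. Any median lies between $y_1$ and $y_2$ and has error of order one.

## 4 Computation of the weights

The weights of Theorem 3.2 involve a linear program of exponential size. With some slack in $f$ there is a simpler construction, and a deterministic expression for the error.

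At a scale $t>0$, call a set $U$ *light* if $t^2\operatorname{cap}(U)\le\ell$, and put

$$\pi_i=\min\{1,\,t/\sqrt{r_i}\}.$$

Up to constants, $\pi_i$ is the probability with which source $i$, taken alone, must be altered to conceal a shift by $t$. Define

$$\tau(m)=\sup\{t:\ \text{some light }U\text{ has }\pi(V\setminus U)\le m\}.\tag{5}$$

If the condition holds at $t$, it holds at every smaller scale. For $F\subseteq V$ and $m>0$, consider the convex quadratic program

$$\text{maximize }\ b(F)-\frac{\ell}{2mt^2}\,b^TGb\qquad\text{over }\ 0\le b_i\le\pi_i\ \ (i\in F),\quad b_i=0\ \ (i\notin F).\tag{6}$$

The integration method has two stages.

1. **Weighting.** Take $F=V$, $m=3f$ and $t=\sqrt{\ell/\operatorname{cap}(V)}$. Solve Eq. 6, doubling $t$ until the solution has $b(V)>3f$. Set $a_i=b_i/\pi_i$.
2. **Voting.** When the measurements arrive, return $\hat\theta_a$.

**Theorem 4.1** *In the model of Section 2:*

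*(a) $R(f)\ge\tau(f)/3$ for every integer $f\ge0$.*

*(b) If $1\le f<N/3$, the first stage solves at most $2+\frac12\log_2(\operatorname{cap}(V)\max_ir_i)$ programs. Against $f$ false sources, the resulting estimator has radius at most $960\,\tau(3f)\le2880\,R(3f)$.*

App. D contains the proof. The second stage takes at most $5^n$ scalar medians and one linear program, so the method is efficient in fixed dimension.

The factor three is harmless when few single sources are as accurate as the integrated estimate. Specifically, if at most $f/2$ sources have $\sqrt{r_i}\le7\tau(f)$, then $\tau(3f)\le7\tau(f)$. Otherwise $t=7\tau(f)$ would satisfy the condition in Eq. 5 for $m=3f$. At scale $t/6>\tau(f)$, the same $U$ would have $\pi(V\setminus U)\le f/2+3f/6=f$, a contradiction.

## 5 Illustrative examples

### 5.1 Independent sources

If $G$ is diagonal, Eq. 6 separates. For a source with $r_i\ge t^2$ it gives

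$$a_i=\min\Big\{1,\ \frac{3ft}{\ell\sqrt{r_i}}\Big\}.$$

These votes are proportional to inverse standard deviations, up to a common cap. For $G=I$ and $1\le f\le N/6$, Theorem 4.1 recovers the familiar rate $R(f)\asymp\sqrt{\ell/N}+f/N$. Here $\asymp$ denotes equality up to absolute constants.

### 5.2 Tracking a random walk

Let a target follow a Gaussian random walk with step variance $q$ in each coordinate. We estimate its present position from the previous $N$ frames, each measured with variance $s^2\ge q$.

**Corollary 5.1** *For $f\ge1$ and all $N$ sufficiently large in terms of $q,s,f,\ell$,*

$$R(f)^2\asymp \ell s\sqrt q+(\ell qsf)^{2/3}+\ell qf ,$$

*and the method of Section 4 attains this order.*

App. E contains the proof. If $f$ specified frames were merely missing, the first and last terms would suffice. The middle term is the additional cost of false frames whose locations are unknown and adversarial. It dominates when $(\ell s/\sqrt q)^{1/2}\ll f\ll s^2/(\ell q)$. In that range the error grows like $f^{1/3}$.

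## 6 Conclusions and future work

On an isotropic Gaussian Markov network with translation constraints, a suitably weighted vote is within a constant of the best possible estimator, for any known bound $f<N/2$ on the number of false sources. The failure of the majority rule on unbalanced networks is thus repaired by the choice of weights.

Our lower bounds let the false sources depend on the noise, and we do not claim optimality when they must be chosen beforehand. Other questions left open here are whether the weights of Theorem 3.2 can be found efficiently, and what replaces voting when covariances are badly conditioned, the matrices $A_{ij}$ are general, or the edges themselves may be false.

## A Preliminary lemmas

Write $\|h\|^2=h^TKh$. For $U\subseteq V$, let $e^U$ be $G_{UU}^{-1}\mathbf 1$ extended by zero, and set

$$v^U=Ge^U,\qquad g^U=\mathbf 1-v^U,\qquad G^U=(K_{U^cU^c})^{-1},\qquad\gamma_i(U)=\frac{(g_i^U)^2}{G^U_{ii}}\quad(i\notin U).$$

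Thus $v^U=1$ on $U$, $Kv^U=0$ off $U$, and $\operatorname{cap}(U)=e^U(U)=\|v^U\|^2$. The matrix $G^U$ is the covariance of $\varphi_{U^c}$ given $\varphi_U$. We use the standard fact that the inverse of a grounded Laplacian has nonnegative entries. Parts (i)–(iii) below are classical potential theory.

**Lemma A.1**

*(i) We have $0\le g^U\le1$ and $e^U\ge0$. If $W\subseteq U$, then $g^U\le g^W$, and $e_i^U\le e_i^W$ for $i\in W$.*

*(ii) If $h\ge s>0$ on $U$, then $\operatorname{cap}(U)\le\|h\|^2/s^2$. Capacity is monotone and subadditive, and $e^U(W)\le\operatorname{cap}(W)$ for all $U,W$.*

*(iii) $\gamma_i(U)$ is nonincreasing in $U$, and $\gamma_i(U)\le g_i^U/r_i$.*

*(iv) Let $A\subseteq U^c$, with $\gamma_i(U)\ge t^{-2}$ for $i\in A$. There is a random vector $h$ that equals $\mathbb E[\varphi\mid\varphi_U]$ on $A$ and satisfies $\mathbb E\|h\|^2\le t^2\operatorname{cap}(U)$.*

**Proof** (i) On $U^c$ we have $g^U=G^U(K\mathbf 1)_{U^c}\ge0$. Any $d$ with $d\ge0$ on $U$ and $Kd=0$ off $U$ satisfies $d_{U^c}=-G^UK_{U^cU}d_U\ge0$. Apply this to $v^U$ and to $v^U-v^W$. The claims about $e^U$ then follow from

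$$e_i^U=(K\mathbf 1)_i+\sum_{j\in V\setminus\{i\}}c_{ij}g_j^U\qquad(i\in U).\tag{7}$$

(ii) We have $s\operatorname{cap}(U)\le h^Te^U=h^TKv^U\le\|h\|\sqrt{\operatorname{cap}(U)}$. Applying this to a subset of $U$ with $h=v^U$ proves monotonicity. By (i), $e^U(W)\le\operatorname{cap}(U\cap W)\le\operatorname{cap}(W)$. Hence
$$\operatorname{cap}(U\cup W)\le e^{U\cup W}(U)+e^{U\cup W}(W)\le\operatorname{cap}(U)+\operatorname{cap}(W).$$

(iii) The vector $d=v^{U\cup\{i\}}-v^U$ vanishes on $U$. On $U^c$, the vector $Kd$ is supported at $i$, where it equals $e_i^{U\cup\{i\}}$. So $g_i^U=d_i=G^U_{ii}e_i^{U\cup\{i\}}$, and $\gamma_i(U)=g_i^Ue_i^{U\cup\{i\}}$. Both factors are nonincreasing in $U$, and $e_i^{\{i\}}=1/r_i$.

(iv) First suppose $V=A\cup U$. Set $h_A=-K_{AA}^{-1}K_{AU}\varphi_U$ and $h_U=0$. Then $\|h\|^2=-h_A^TK_{AU}\varphi_U$, so
$$\mathbb E\|h\|^2=\sum_{i\in A,\,j\in U}c_{ij}G_{ij}.$$
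By (i) and (iii), $G_{ij}=r_iv_j^{\{i\}}\le r_i\le t^2g_i^U$. Eq. 7 bounds the sum by $t^2\operatorname{cap}(U)$.

In general, apply this to the marginal law on $A\cup U$. Its precision is a Schur complement of $K$, hence a grounded Laplacian, and $\operatorname{cap}(U)$, $g^U_i$ and $\gamma_i(U)$ are unchanged. The extension of $h$ to $V$ with least norm has the same norm as $h$. ∎

Define the vote of the uncorrupted noise at level $u$ by

$$T_a(u)=a(V)-2a(\{i:\varphi_i\ge u\}).$$

**Lemma A.2** *If $a\in[0,1]^V$, $u>0$ and $\mathbb P(T_a(u)\le2f)\le e^{-3\ell}$, then $\hat\theta_a$ has radius at most $4u$.*

**Proof** For each $w\in\mathcal D$, both $\langle w,\Phi\rangle$ and its negative have the law of $\varphi$. With probability at least $1-2\cdot5^ne^{-3\ell}\ge1-\delta$, all their votes exceed $2f$. Replacing $f$ measurements changes a vote by at most $2f$. So every median in Eq. 3 is within $u$ of $\langle w,\theta\rangle$. The minimum in Eq. 3 is then at most $u$, and $|\langle w,\hat\theta_a-\theta\rangle|\le2u$ on the net. This gives $|\hat\theta_a-\theta|\le4u$. ∎

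We will use the following case of [14, Theorem 1]. If a centered Gaussian vector $(\xi_i)$ satisfies $\operatorname{Cov}(\xi)\preceq\operatorname{diag}(p_i\operatorname{Var}\xi_i)$, then for nonnegative measurable functions $\psi_i$,

$$\mathbb E\prod_i\psi_i(\xi_i)\le\prod_i\big(\mathbb E\,\psi_i(\xi_i)^{p_i}\big)^{1/p_i}.\tag{8}$$

**Lemma A.3** *Let $b$ solve Eq. 6, and put $a_i=b_i/\pi_i$.*

*(i) If $b(F)\le m$, some light $U\subseteq F$ has $\pi(F\setminus U)\le m$.*

*(ii) If $b(F)>m$, then $\mathbb P(T_a(u)\le2m/3)\le\exp(-\ell u/(40t))$ for all $u\ge10t$.*

**Proof** Let $\lambda=\ell/(mt^2)$ and $h=\lambda Gb$. Optimality gives $h_i\le1$ wherever $b_i>0$, and $h_i\ge1$ on $U=\{i\in F:b_i<\pi_i\}$.

(i) By Lemma A.1(ii), $\operatorname{cap}(U)\le\|h\|^2=\lambda b^Th\le\lambda m=\ell/t^2$. Also $\pi(F\setminus U)\le b(F)\le m$.

(ii) Restrict all indices to the support of $b$. Since $G_{ij}\ge0$ and $2x_ix_j\le x_i^2b_j/b_i+x_j^2b_i/b_j$,
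$$G\preceq\operatorname{diag}\big((Gb)_i/b_i\big)\preceq\operatorname{diag}\big(1/(\lambda b_i)\big).$$
Thus Eq. 8 holds with $p_i=1/(\lambda b_ir_i)$.

Suppose the event $\{T_a(u)\le2m/3\}$ has probability $\eta>0$, and let $Q$ be the law of $\varphi$ conditioned on it. Let $\rho_i$ be the density of the $i$th marginal of $Q$ with respect to $\mathcal N(0,r_i)$, and let $I_i=\mathbb E_Q\log\rho_i(\varphi_i)$ be its relative entropy. Eq. 8 with $\psi_i=\rho_i^{1/p_i}$ gives $\mathbb E_Q\prod_i\psi_i\le1/\eta$. By Jensen's inequality,

$$\lambda\sum_ib_ir_iI_i\le\log(1/\eta).\tag{9}$$

We claim that

$$1-2Q(\varphi_i\ge u)\ge\pi_i\Big(\frac45-\frac{5r_iI_i}{ut}\Big).\tag{10}$$

Put $s=u/\sqrt{r_i}$.

Suppose $s>4$. The entropy inequality for a single event, together with $\mathbb P(\varphi_i\ge u)\le e^{-s^2/2}$, gives $Q(\varphi_i\ge u)\le2(I_i+\log2)/s^2$. The left side of Eq. 10 is therefore at least $4/5-4r_iI_i/u^2$. The claim follows from $t/u\le\pi_i\le1$.

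Suppose $s\le4$. By concavity, $1-2\mathbb P(\varphi_i\ge u)\ge s/5$. By Pinsker's inequality, passing to $Q$ lowers this by at most $\sqrt{2I_i}\le s/10+5I_i/s$. In this case $\pi_i=t/\sqrt{r_i}\le s/10$ and $1/s=\pi_ir_i/(ut)$, which proves the claim.

Multiply Eq. 10 by $a_i$, sum, and use Eq. 9:
$$\frac{2m}3\ge\mathbb E_QT_a(u)\ge\frac{4m}5-\frac{5mt}{\ell u}\log\frac1\eta .$$
Hence $\log(1/\eta)\ge2\ell u/(75t)\ge\ell u/(40t)$. ∎

## B Proof of Theorem 3.2

### B.1 Reflection of the cluster

Fix $U$ and $\Delta$, and write $g=g^U$ and $\mathcal C=\mathcal C(U,\Delta)$. The vector $X$ of Definition 3.1 has law $\mathcal N(\Delta g,G^U)$. Let $X'$ be obtained by negating $X$ on $\mathcal C$. We claim that $X'\sim\mathcal N(-\Delta g,G^U)$. This is the cluster argument of [12, 13], which we include for completeness.

In the joint density of the values and the open pairs, source $i$ contributes the factor $e^{-K_{ii}x_i^2/2}$. A closed pair contributes $e^{-c_{ij}|x_ix_j|}$, and an open pair contributes $2\sinh(c_{ij}(x_ix_j)^+)$. For a fixed set of open pairs, negating the values on $\mathcal C\cup\{*\}$ preserves Lebesgue measure and each of these factors. It changes $X_*$ to $-\Delta$, which proves the claim.

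All values on $\mathcal C$ are positive. Therefore

$$\mathbb P(i\in\mathcal C)=\mathbb P(X_i>0)-\mathbb P(X_i'>0)\le\Delta\sqrt{\gamma_i(U)}\le\Delta/\sqrt{r_i}.\tag{11}$$

### B.2 Proof of part (a)

Let $U$ and $\Delta$ satisfy Eq. 4. We construct two copies $\Phi,\Phi'$ of the noise. With sufficient probability they will differ by one common vector of length $2\Delta$ at all but $2f$ sources.

*The sources in $U$.* Suppose $U\ne\emptyset$. The BLUE error $S=\sum_ie_i^U\Phi_i/\operatorname{cap}(U)$ has law $\mathcal N(0,I/\operatorname{cap}(U))$ and is independent of the residuals $(\Phi_i-S)_{i\in U}$. Independently of those residuals, we couple $S$ with a copy $S'$ so that $D=S-S'$ satisfies

$$\mathbb P(|D|=2\Delta)\ge\sqrt\delta/2 .$$

Put $d^2=4\Delta^2\operatorname{cap}(U)\le\ell/2$. There are two cases.

- If $n<\log(1/\delta)$, then $d^2\le\log(1/\delta)$. Fix $D_0$ of length $2\Delta$, and couple $S$ and $S'+D_0$ maximally. Their relative entropy is $d^2/2$, so by the Bretagnolle–Huber inequality they agree with probability at least $\frac12e^{-d^2/2}\ge\sqrt\delta/2$.
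- If $n\ge\log(1/\delta)$, then $n\ge5$ and $d^2\le n$. When $|S|\ge\Delta$, choose $S'$ uniformly subject to $|S'|=|S|$ and $|S-S'|=2\Delta$. Otherwise put $S'=S$. Rotation invariance gives $S'$ the law of $S$. By the Paley–Zygmund inequality, $\mathbb P(|S|\ge\Delta)\ge\mathbb P(\chi_n^2\ge n/4)\ge1/4$.

Set $\Phi_i'=\Phi_i-D$ on $U$. Then $\Phi'_U$ has the law of $\Phi_U$. If $U=\emptyset$, take any fixed $D$ of length $2\Delta$.

*The other sources.* The conditional means of $\Phi_i$ given $\Phi_U$ and of $\Phi'_i$ given $\Phi'_U$ differ by $v_i^UD$. To each we must add a residual array with law $\mathcal N(0,G^U\otimes I)$.

If $|D|\ne2\Delta$, use the same residual array for both. Otherwise let $w=-D/(2\Delta)$. Use the same components orthogonal to $w$, and use $X-\Delta g$ and $X'+\Delta g$ along $w$, with $(X,X')$ drawn independently as in B.1. Both $\Phi$ and $\Phi'$ then have the correct law, and
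$$\Phi_i-\Phi_i'-D=(X_i-X_i')\,w\qquad(i\notin U).$$
So there is an event $\mathcal E$ of probability at least $\sqrt\delta/4$ on which $|D|=2\Delta$ and $\Phi_i=\Phi_i'+D$ for all but $2f$ sources.

*The corruption.* Draw $\theta$ independently and uniformly from a large ball, and let $\theta'=\theta+D$. On $\mathcal E$, the arrays $\theta+\Phi$ and $\theta'+\Phi'$ differ in at most $2f$ places. Both can therefore be changed into one common array by at most $f$ replacements. Make these replacements on $\mathcal E$, and none otherwise.

On $\mathcal E$, any estimate is at distance at least $\Delta$ from $\theta$ or from $\theta'$. The probabilities of such an error in the two experiments thus sum to at least $\sqrt\delta/4>2\delta$.

The first experiment is a mixture over $\theta$ of experiments allowed in Section 2. As the ball grows, the second approaches such a mixture in total variation, namely the one in which $\theta'$ is uniform on the ball and independent of $(\Phi,\Phi',D)$. Hence no estimator has radius below $\Delta$. ∎

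### B.3 Proof of part (b)

We show that for every $t>0$, at least one of the following holds:

- **(I)** some weights $a\in[0,1]^V$ satisfy $\mathbb P(T_a(160t)\le2f)\le e^{-3\ell}$;
- **(II)** $\Delta_f\ge t/20$.

This suffices. Taking $U=V$ shows $\Delta_f>0$. Since $N>2f$, equal weights have finite radius by Lemma A.2, so $\Delta_f<\infty$ by part (a). At $t=21\Delta_f$, alternative (I) must hold, and Lemma A.2 gives radius at most $13440\,\Delta_f$.

Fix $t$. Let $H=\{i:r_i\le t^2\}$ be the near sources and $F=V\setminus H$ the far ones.

**Step 1: weights for the far sources.** Let $M$ be the minimum of $\pi(F\setminus U)$ over light $U\subseteq F$, attained at $U_F$. If $M=0$, give $F$ zero weights. Otherwise take the weights of Lemma A.3 with $m=M/2$, for which case (i) is impossible. In either case, the contribution of $F$ to $T_a(160t)$ is at least $M/3$, except with probability $e^{-4\ell}$.

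**Step 2: weights for the near sources.** Consider the game with payoff $a(H)-6a(W)$. The maximizer chooses $a\in[0,1]^H$, and the minimizer chooses a light set $W\subseteq H$. The minimax theorem gives optimal weights $a$ and an optimal random light set $W$. Put $p_i=\mathbb P(i\in W)$, and let $\omega$ be the largest $a$-weight of a light subset of $H$. Then
$$a(H)-6\omega=\sum_{i\in H}(1-6p_i)^+ .$$

Let $U_H=\{i\in H:p_i\ge1/24\}$. By Lemma A.1(ii),
$$\operatorname{cap}(U_H)\le24\,\mathbb E\,e^{U_H}(W)\le24\ell/t^2 .$$
Similarly $a(U_H)\le24\,\mathbb E\,a(W)\le24\omega$.

Set $U=U_H\cup U_F$, so that $t^2\operatorname{cap}(U)\le25\ell$. Split $H\setminus U$ into the set $A$ on which $\gamma_i(U)\ge t^{-2}$ and the remainder $B$. Since $p_i<1/24$ on $B$,

$$a(H)-6\omega\ge|A|-6p(A)+\tfrac34|B| .\tag{12}$$

**Step 3: the vote.** Let $\varphi^\circ=\varphi-\mathbb E[\varphi\mid\varphi_U]$, and let $k$ be an integer median of
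$$Y=|\{i\in A:\varphi_i^\circ>64t\}|.$$
Take $h$ from Lemma A.1(iv), so that $\varphi=\varphi^\circ+h$ on $A$. Consider three events.

- The event $Y\le k$ has probability at least $1/2$.
- The event $\|h\|^2\le200\ell$ has probability at least $7/8$. On it, $\{i\in A:h_i\ge16t\}$ is light, so it has weight at most $\omega$.
- The set $\{i\in U_H\cup B:\varphi_i\ge80t\}$ has expected weight at most $e^{-3200}(24\omega+|B|)$. With probability at least $7/8$, its weight is at most $\omega+|B|/8$.

It follows that $\varphi$ lies with probability at least $1/4$ in the set
$$\mathcal A=\big\{x\in\mathbb R^V:\ a(\{i\in H:x_i\ge80t\})\le k+2\omega+|B|/8\big\}.$$

Gaussian concentration [16] states that $\mathbb P(\operatorname{dist}(\varphi,\mathcal A)\ge s)\le e^{-s^2/4}/\mathbb P(\varphi\in\mathcal A)$, with distance measured in $\|\cdot\|$. So, except with probability $4e^{-25\ell/4}\le e^{-4\ell}$, we can write $\varphi=x+h'$ with $x\in\mathcal A$ and $\|h'\|\le5\sqrt\ell$. The set $\{i\in H:h_i'\ge5t\}$ is then light, and
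$$a(\{i\in H:\varphi_i\ge85t\})\le k+3\omega+|B|/8 .$$

Combine this with Eq. 12 and Step 1. Except with probability $2e^{-4\ell}\le e^{-3\ell}$,

$$T_a(160t)\ge Z:=|A|-6p(A)-2k+\tfrac12|B|+\tfrac13M .\tag{13}$$

The number $Z$ is deterministic. If $Z>2f$, alternative (I) holds. From now on assume $Z\le2f$, and put $\Delta=t/20$.

**Step 4: the cluster inside $A$.** We find $U'\supseteq U$ with $t^2\operatorname{cap}(U')\le49\ell$ such that, with probability at least $0.9$,

$$|A\setminus\mathcal C(U',\Delta)|\ge6p(A)+2k .\tag{14}$$

*Case $2k\le6p(A)$.* The union of 24 independent copies of $W$ contains $i\in A$ with probability $1-(1-p_i)^{24}\ge12p_i$, because $24p_i\le1$. Some realization therefore covers at least $12p(A)$ members of $A$. Add it to $U$ to obtain $U'$. Subadditivity gives the capacity bound. The cluster avoids $U'$, so Eq. 14 holds surely.

*Case $2k>6p(A)$.* Here $k\ge1$, and we take $U'=U$. Let $\xi^1,\dots,\xi^{16}$ be independent copies of $\varphi_A^\circ$. Their coordinates have variance at most $t^2$. Let $J_j$ index the $k$ largest coordinates of $\xi^j$.

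Call copy $j$ *high* if $\xi^j_i>64t$ for all $i\in J_j$. Each copy is high with probability at least $1/2$. So at least five are high, except with probability $2^{-16}\sum_{j\le4}\binom{16}j<0.04$.

Call a pair $(j,i)$ with $i\in J_j$ *spoiled* if $|\xi_i^{j'}|>4t$ for some $j'\ne j$. By independence, the expected number of spoiled pairs is at most $16k\cdot15\cdot\mathbb P(|\mathcal N(0,1)|>4)<0.02k$. So at most $k$ pairs are spoiled, except with probability $0.02$.

With probability at least $0.94$, the high copies thus supply $4k$ unspoiled pairs. Their sources are distinct, since two high copies sharing a source would spoil each other. At each such source,
$$\tfrac14\sum_{j=1}^{16}\xi_i^j>\tfrac14(64-60)t=t .$$

The vector $\frac14\sum_j\xi^j$ has the law of $\varphi_A^\circ$, and so does $-(X-\Delta g^U)_A$. Since $\Delta g^U\le t$, with probability at least $0.94$ there are $4k$ sources in $A$ with $X_i<0$. They lie outside the cluster, and $4k\ge6p(A)+2k$. This proves Eq. 14.

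**Step 5: the rest of the cluster.** A source outside $A\cup U'$ lies in $B$ or in $F\setminus U_F$. For such a source in $B$ we have $\gamma_i(U')\le\gamma_i(U)<t^{-2}$. Hence Eq. 11 gives
$$\mathbb E\,|\mathcal C(U',\Delta)\setminus A|\le(|B|+M)/20 .$$
By Markov's inequality, this count is at most $(|B|+M)/3$ with probability at least $0.85$. Together with Eq. 14, with probability at least $3/4$,
$$|\mathcal C(U',\Delta)|\le|A|-6p(A)-2k+(|B|+M)/3\le Z\le2f .$$
Finally, $\Delta^2\operatorname{cap}(U')\le49\ell/400\le\ell/8$. So Eq. 4 holds, and (II) follows. ∎

## C Proof of Corollary 3.3

Let $G$ and $R(f)$ refer to the isotropic model with variances $\sigma_i^2$. The noise is the sum of a state part, common to both models, and an independent measurement part. Its covariance $\Gamma$ in the anisotropic model therefore satisfies $G\otimes I\preceq\Gamma\preceq\kappa\,G\otimes I$.

Adding independent noise to all received values does not change the number of false sources. Adding noise of covariance $\Gamma-G\otimes I$ turns the isotropic model into the anisotropic one, so the latter has minimax radius at least $R(f)$. Adding noise of covariance $\kappa\,G\otimes I-\Gamma$ turns the anisotropic model into the isotropic one scaled by $\sqrt\kappa$. There Theorem 3.2 gives radius at most $C\sqrt\kappa\,R(f)$. ∎

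## D Proof of Theorem 4.1

(a) Let $U$ be light at scale $t$, with $\pi(V\setminus U)\le f$, and put $\Delta=t/3$. By Eq. 11, $\mathbb E|\mathcal C(U,\Delta)|\le f$. The cluster therefore has more than $2f$ members with probability at most $f/(2f+1)<1/2$. So Eq. 4 holds. The argument of B.2, which does not use $f<N/2$, gives $R(f)\ge t/3$.

(b) The initial $t$ is at most $\tau(3f)$, because $V$ is light at that scale. By Lemma A.3(i), every $t$ at which the procedure continues is also at most $\tau(3f)$. So the final $t$ is at most $2\tau(3f)$.

If $t^2>\ell\max_ir_i$, only the empty set is light, and $\pi(V)=N>3f$. Hence $\tau(3f)^2\le\ell\max_ir_i$, which bounds the number of programs. At the final scale, Lemma A.3(ii) gives $\mathbb P(T_a(120t)\le2f)\le e^{-3\ell}$. By Lemma A.2, the radius is at most $480t\le960\,\tau(3f)$. ∎

## E Proof of Corollary 5.1

Number the frames backward from the present, so that $r_i=s^2+qi$. Put $L=\ell s\sqrt q+(\ell qsm)^{2/3}+\ell qm$. By Theorem 4.1, it suffices to prove $\tau(m)^2\asymp L$ for large $N$.

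*Lower bound.* By Lemma A.1(ii) and the variational form of the Schur complement, $\operatorname{cap}(U)$ is at most the electrical energy of any potential on the states and measurements that is $0$ at $o$ and $1$ at the measurements in $U$. Give state $i$ the potential $\min(1,i/j)$. This yields
$$\operatorname{cap}(\{i\ge j\})\le\frac1{qj},\qquad\operatorname{cap}(V)\le\frac1{qj}+\frac j{s^2}.$$
The second bound with $j=\lceil s/\sqrt q\rceil$ gives $\tau(m)^2\ge\ell s\sqrt q/3$. With $j=\lceil t^2/(\ell q)\rceil$, the set $U=\{i\ge j\}$ is light and
$$\pi(V\setminus U)\le\frac{t^2}{\ell q}\min(1,t/s).$$
This is at most $m$ if $t^2\le\ell qm$ or $t^3\le\ell qsm$. Hence $\tau(m)^2\ge L/5$.

*Upper bound.* Let $t^2=10L$ and $j=\lfloor t^2/(2\ell q)\rfloor\ge t^2/(3\ell q)$, and assume $N\ge j$. The average of any $j/2$ or more of the first $j$ measurements has variance at most
$$qj+\frac{2s^2}j\le\frac{t^2}{2\ell}+\frac{6\ell qs^2}{t^2}<\frac{t^2}\ell .$$
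A light set $U$ must therefore omit more than $j/2$ of these sources. Each has $r_i\le s^2+t^2$, so
$$\pi(V\setminus U)\ge\frac{t^2}{6\sqrt2\,\ell q}\min(1,t/s)>m .$$
Thus $\tau(m)^2\le10L$. ∎
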